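# Entry deterrence and antibiotic conservation under Bertrand competition: demand curvature and the weight of the future

Claude

*Autonomous unpublished manuscript*

**Abstract.** An antibiotic monopolist expecting Bertrand competition can deter entry by conserving its drug's effectiveness or by dissipating it. Mazzoleni and Virk (2025) show that it conserves when demand and resistance are linear and the two periods count equally. We prove conservation for every smooth demand curve with strictly concave revenue whose ratio of monopoly to competitive output does not rise with cost, including isoelastic, logit and probit demand. The future must count at least as much as the present, and neither resistance per dose nor the rival's relative advantage may fall with use. Within a class containing linear and logit demand, the demand condition is also necessary for conservation at all parameter values. Under linear resistance that leaves the incumbent drug viable, we find the exact weight on the future below which conservation can fail.

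## 1. Introduction

The effectiveness of an antibiotic is a resource that declines with use (Tisdell, 1982). How carefully a patent holder manages it depends on who will be selling in the future, which is why the scope of patents figures in the debate on resistance (Laxminarayan, 2002). A prospective rival complicates this calculation. Current sales weaken the incumbent drug relative to the rival, and so invite entry. Through cross-resistance they also shrink the market that the rival would inherit, and so discourage it.

Recent work asks which effect an incumbent will exploit. Under post-entry Cournot competition, Mazzoleni (2025) finds that either conservation or dissipation may be the best deterrent. Jia and Ma (2026), who model resistance as a higher future cost, also show that an incumbent may keep out a Cournot rival by restricting sales. Closest to us, Mazzoleni and Virk (2025) obtain an unambiguous answer under Bertrand competition: deterrence is always optimal, and it is achieved by producing less than an unthreatened monopolist. They assume linear demand with slope $\beta$, linear own-resistance at a rate $\theta<2\beta$, nonnegative cross-resistance, and equal weights on the two periods. Their proof relies on the symmetry of a quadratic profit function about its peak.

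We study their game with nonlinear demand and resistance, possible cross-sensitivity, and a weight $\delta$ on the second period. Revenue is strictly concave, and neither resistance per dose nor the rival's relative advantage falls with use. We establish three results.

First, optimal deterrence conserves effectiveness whenever $\delta\ge1$ and the ratio of monopoly to competitive output is nonincreasing in cost (Theorem 2). This covers every demand curve whose pass-through rate is nondecreasing in cost, and it contains the theorem of Mazzoleni and Virk. The idea is that an incumbent planning to sell much early and little later can reverse the order of its sales. The reversal costs it nothing and does not help the entrant.

Second, for $\delta=1$ and under a shape restriction on marginal revenue, the demand condition is necessary for conservation to hold at all parameter values (Theorem 3). Linear demand is a borderline case, since there are log-concave demand curves arbitrarily close to it for which the incumbent deters by overproducing.

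Third, suppose that resistance is linear and leaves the incumbent drug viable after the static monopoly output. Then conservation holds for all entry costs and degrees of cross-resistance exactly when $\delta$ is at least a critical weight (Theorem 4). We compute this weight for all convex demand curves of constant curvature. For linear demand it is $\max\{0,4\beta(\theta-\beta)/\theta^2\}$.

Section 2 contains the model and the proofs. Section 3 discusses implications and limitations.

## 2. Optimal deterrence under varying conditions of demand, resistance and discounting

The timing is that of Mazzoleni (2025) and Mazzoleni and Virk (2025). An incumbent (I) sells $X\in[0,N)$ in the first period at price $\alpha-B(X)$, where $N\le\infty$. Having seen $X$, a rival (E) may pay $R\ge0$ to enter and compete in prices. With second-period outputs $y_I$ and $y_E$, inverse demands are

$$p_I=\alpha-\theta(X)-B(y_I+y_E),\qquad p_E=\alpha-\phi(X)-B(y_I+y_E).$$

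Here $\theta(X)$ is own-resistance and $\phi(X)$ is cross-resistance. Both firms have marginal cost $c$. The incumbent multiplies second-period profit by $\delta>0$, which reflects both discounting and the relative length of the two periods. The cost $R$ is measured in units of second-period profit.

Write $P(X)=\alpha-c-B(X)$ for the margin and $r(X)=XP(X)$ for first-period profit, with $r(0)=0$. Two assumptions hold throughout.

**Assumption 1.** $B$ is twice continuously differentiable on $(0,N)$ with $B'>0$, and $B(N-)=\infty$ if $N<\infty$. Moreover $r(0+)=0$, $r''<0$, and $r'(X_S^*)=0$ for some $X_S^*\in(0,N)$.

Thus $X_S^*$ is the static monopoly output, and $P(N-)<0$.

**Assumption 2.** $\theta$ is continuously differentiable, $\phi$ is continuous, and $\theta(0)=\phi(0)=0$. For $X>0$, the ratio $\theta(X)/X$ is positive and nondecreasing, the ratio $\phi(X)/\theta(X)$ is less than one and nonincreasing, and $\phi(X)>P(N-)$.

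Convex own-resistance and cross-sensitivity ($\phi<0$) are both allowed. The last inequality keeps the entrant's problem bounded, and it is automatic if $\phi\ge0$ or $B(N-)=\infty$. By *linear resistance* we mean $\theta(X)=\theta X$ and $\phi(X)=\phi X$. Differentiated entry in Mazzoleni and Virk (2025) is the case of linear resistance with $B(X)=\beta X$, $0\le\phi<\theta<2\beta$ and $\delta=1$.

### 2.1. Monopoly Benchmark

Let $p_S=P(X_S^*)$, $\Pi_S=r(X_S^*)$ and $\bar p=P(0+)=r'(0+)\le\infty$. Let $D$ be the inverse of $P$, with $D(p)=0$ for $p\ge\bar p$. Profit as a function of the margin is

$$\rho(p)=pD(p)=r(D(p)).$$

It increases strictly on $[0,p_S]$, decreases strictly on $[p_S,\bar p)$, and vanishes for $p\ge\bar p$.

A loss of effectiveness $u\ge0$ acts like an increase in cost. A monopolist then earns

$$m(u)=\max_y\,\{r(y)-uy\}.$$

The unique maximizer $q(u)$ is continuous and nonincreasing. It solves $r'(q(u))=u$ if $u<\bar p$ and is zero otherwise. We have $m(0)=\Pi_S$ and $m'=-q$.

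Without a threat of entry, total profit is

$$\Pi^M(X)=r(X)+\delta\,m(\theta(X)).$$

This function decreases strictly beyond $X_S^*$, so it attains its maximum, but it need not be concave. We denote its *smallest* maximizer by $X_M^*$. An output below $X_M^*$ is therefore below every output that an unthreatened monopolist might choose.

Our condition on demand concerns the *coverage ratio*

$$\kappa(u)=\frac{q(u)}{D(u)}\in(0,1),\qquad 0\le u<\bar p,$$

which is monopoly output divided by competitive output at cost $c+u$. It can be checked through the curvature $\sigma(X)=-XP''(X)/P'(X)$. Note that $r''=(2-\sigma)P'$.

**Lemma 1.** *If $\sigma$ is nonincreasing, then $\kappa$ is nonincreasing. If $\sigma$ is continuously differentiable with $\sigma'>0$, then $\kappa'>0$.*

*Proof.* Put $X=q(u)$ and $n=1/\kappa(u)$. Then $P(nX)=u=P(X)+XP'(X)$, so

$$1=\int_1^n\frac{P'(tX)}{P'(X)}\,dt=\int_1^n\exp\Big(-\int_1^t\sigma(sX)\,\frac{ds}{s}\Big)\,dt.$$

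If $\sigma$ is nonincreasing, the integrand is nondecreasing in $X$, so $n$ is nonincreasing in $X$. If $\sigma'>0$, implicit differentiation gives $dn/dX>0$. Both claims follow because $q'=1/r''<0$. ∎

The monopoly pass-through rate is $1/(2-\sigma)$, so a nonincreasing $\sigma$ means that pass-through does not fall with cost (see Weyl and Fabinger, 2013). The following families have this property. Fabinger and Weyl (2012) study the pass-through of such standard forms.

- *Constant curvature* (Bulow and Pfleiderer, 1983). This includes linear demand ($\sigma=0$), exponential demand ($\sigma=1$), and isoelastic demand with elasticity above one and $c>0$ ($1<\sigma<2$).
- *Logit.* Here $N=1$, $B(X)=\beta\log\frac{X}{1-X}$ and $\sigma=1-\frac{X}{1-X}$.
- *Probit.* Here $N=1$ and $B(X)=\beta z$, where $z=\Phi^{-1}(X)$ and $\Phi$ is the standard normal distribution function. Let $M(z)=\Phi(z)/\Phi'(z)=\int_0^\infty e^{zs-s^2/2}ds$. Then $\sigma=-zM(z)=1-M'(z)$, which is below one and decreasing because $M$ is increasing and convex.

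### 2.2. Second-Period Bertrand Competition

As usual, no firm prices below marginal cost, and indifferent buyers choose the entrant.

**Lemma 2.** *After entry, the incumbent earns zero and the entrant's gross profit is*

$$\pi_E^*(X)=\max_{\phi(X)\le p\le\theta(X)}\,(p-\phi(X))\,D(p).\tag{1}$$

*The function $\pi_E^*$ is continuous, with $\pi_E^*(0)=0$.*

*Proof.* Buyers compare the effective prices $p_I-c+\theta(X)$ and $p_E-c+\phi(X)$. The subgame is thus a Bertrand game with demand $D$ and costs $\theta(X)\ge\phi(X)$. It is an equilibrium for the incumbent to charge $\theta(X)$ and for the entrant to charge a maximizer in (1).

In any equilibrium the incumbent earns zero, since otherwise the entrant would gain by matching its effective price. The entrant can always secure (1). To earn more it would have to sell above $\theta(X)$, and the incumbent would then undercut it. Continuity follows from the maximum theorem. ∎

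### 2.3. Entry Decision

The rival enters when $\pi_E^*(X)>R$. Let $\mathbb X_A(R)$ be the set of such outputs, and let the deterrence region $\mathbb X_D(R)$ be its complement. The latter is closed in $[0,N)$ and contains $0$. Put $X_L(R)=\inf\mathbb X_A(R)$.

Call an output $X$ *low* if $\theta(X)\le p_S$ and *high* otherwise. Every low output is smaller than every high output.

**Lemma 3.**

*(a) If $x$ is low, $x\le X$ and $\rho(\theta(x))\le\rho(\theta(X))$, then $\pi_E^*(x)\le\pi_E^*(X)$. In particular, $\pi_E^*$ is nondecreasing on the low outputs.*

*(b) Under linear resistance with $0<\phi<\theta$, we have $\pi_E^*(X)=(1-\phi/\theta)\rho(\theta X)$ for low $X$. Moreover, $\pi_E^*$ is positive and strictly decreasing where $p_S\le\theta X<\bar p$.*

*Proof.* (a) We may assume $x>0$. Let $\gamma=\phi(X)/\theta(X)$, so that $\phi(x)\ge\gamma\theta(x)$ by Assumption 2. If $\gamma\le0$, then $\phi(x)\ge\phi(X)$ and $\theta(x)\le\theta(X)$, and the claim follows from (1). If $\gamma>0$, every $p\in[\phi(x),\theta(x)]$ satisfies

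$$(p-\phi(x))D(p)\le(1-\gamma)\rho(p)\le(1-\gamma)\rho(\theta(x))\le(1-\gamma)\rho(\theta(X))\le\pi_E^*(X).$$

(b) The same chain with $x=X$ gives the formula, and its last inequality gives positivity. Let $p_S\le\theta X<\theta X'<\bar p$, and let $p$ be optimal in (1) at $X'$. If $p\le\theta X$, then $p$ is feasible and strictly more profitable at $X$. Otherwise

$$\pi_E^*(X')\le(1-\phi/\theta)\rho(p)<(1-\phi/\theta)\rho(\theta X)\le\pi_E^*(X).\qquad∎$$

### 2.4. Incumbent's Optimal Strategy

The best profits under accommodation and deterrence are

$$\Pi_A^*(R)=\sup_{X\in\mathbb X_A(R)}r(X)\le\Pi_S,\qquad \Pi_D^*(R)=\max_{X\in\mathbb X_D(R)}\Pi^M(X).$$

The maximum exists because $\Pi^M$ is continuous and decreases beyond $X_S^*$. We call its maximizers *deterrence-optimal*. The first theorem of Mazzoleni and Virk (2025) carries over by essentially their argument.

**Theorem 1.** *If $\delta\ge1$, then $\Pi_D^*(R)\ge\Pi_A^*(R)$ for all $R\ge0$. The inequality is strict if $\delta>1$, or if $R>0$ and $\theta'(0)X_S^*<\bar p$.*

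*Proof.* The output $0$ deters entry and yields $\delta\Pi_S$. This settles everything except strictness at $\delta=1$. In that case $\Pi^{M\prime}(0+)=\bar p-\theta'(0)X_S^*>0$, and all sufficiently small outputs deter entry because $R>0$. ∎

### 2.5. Output Choice for Optimal Deterrence

The harder question is the direction in which output is distorted. We say that deterrence is *conserving* if, for every $R$ with $X_M^*\notin\mathbb X_D(R)$, some deterrence-optimal output lies below $X_M^*$.

A low output $x$ *dominates* a high output $X$ if

$$\rho(\theta(x))\le\rho(\theta(X))\quad\text{and}\quad\Pi^M(x)\ge\Pi^M(X).$$

This relation involves neither $\phi$ nor $R$.

**Lemma 4.** *Suppose that every high output is dominated. Then $X_M^*$ is low. If $X_M^*\notin\mathbb X_D(R)$, then $X_L(R)<X_M^*$, the low outputs that deter entry form the interval $[0,X_L(R)]$, and this interval contains a deterrence-optimal output.*

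*Proof.* If $X_M^*$ were high, an output dominating it would be a smaller maximizer of $\Pi^M$. So $X_M^*$ is low. The claims about the interval and its endpoint follow because $\pi_E^*$ is continuous and nondecreasing on the low outputs. If a high output is deterrence-optimal, any output dominating it deters entry by Lemma 3(a), and so is deterrence-optimal as well. ∎

The next lemma produces dominating outputs by reversing the order of sales.

**Lemma 5.** *Let $\kappa$ be nonincreasing, let $\tau>0$, and put $V(X)=r(X)+m(\tau X)$. If $\tau X>p_S$, there is an output $x$ such that*

$$\tau x<p_S,\qquad\rho(\tau x)\le\rho(\tau X),\qquad V(x)\ge V(X).$$

*It can be chosen so that the last inequality is strict unless $x=q(\tau X)$ and $r'(X)=\tau x$.*

*Proof.* Let $g(Y)=q(\tau Y)$ and $W(Y,y)=r(Y)+r(y)-\tau Yy$. The function $W$ is symmetric, and $V(Y)=\max_yW(Y,y)$ with unique maximizer $g(Y)$. Hence

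$$V(g(Y))\ge W(g(Y),Y)=V(Y),\quad\text{with equality only if }g(g(Y))=Y.\tag{2}$$

Also $V'(Y)=r'(Y)-\tau g(Y)$.

*Step 1: The effect of reversal on the entrant.* We claim that, for $Y>0$,

$$V'(Y)\le0\ \text{ and }\ g(Y)\le Y\quad\Longrightarrow\quad\rho(\tau g(Y))\le\rho(\tau Y).\tag{3}$$

Put $y=g(Y)$. The claim is trivial if $y=0$. Otherwise $\tau y\le\tau Y<\bar p$. The inequality $V'(Y)\le0$ says that $r'(Y)\le\tau y$, which gives $g(y)\le Y$. Therefore

$$\rho(\tau y)=\frac{\tau y\,g(y)}{\kappa(\tau y)}\le\frac{\tau y\,Y}{\kappa(\tau Y)}=\rho(\tau Y).$$

Since $\rho$ decreases strictly on $[p_S,\bar p)$, it follows that

$$\text{no }Y\text{ with }V'(Y)\le0\text{ satisfies }p_S\le\tau g(Y)<\tau Y.\tag{4}$$

*Step 2: The choice of $x$.* Let $Z$ be the smallest maximizer of $V$ on $[X,N)$. It exists because $V$ decreases beyond $X_S^*$. Every maximizer on this interval satisfies $V'\le0$. Set $x=g(Z)$.

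Suppose that $x>Z$. By (2), $x$ is also a maximizer on $[X,N)$ and $g(x)=Z$. Then $Y=x$ contradicts (4).

Suppose that $x=Z$. By the mean value theorem there are points $Y>Z$, arbitrarily close to $Z$, with $V'(Y)\le0$. They satisfy $g(Y)\le Z<Y$, and $\tau g(Y)>p_S$ by continuity. This again contradicts (4).

Hence $x<Z$. Taking $Y=Z$ in (4) gives $\tau x<p_S$, and (3) gives $\rho(\tau x)\le\rho(\tau Z)\le\rho(\tau X)$. By (2), $V(x)\ge V(Z)\ge V(X)$. Equality throughout requires $Z=X$ and $g(x)=X$, that is, $x=q(\tau X)$ and $r'(X)=\tau x$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $\delta\ge1$ and let $\kappa$ be nonincreasing. Then deterrence is conserving. More precisely, if $X_M^*\notin\mathbb X_D(R)$, then $X_L(R)<X_M^*$ and:*

1. *the interval $[0,X_L(R)]$ contains a deterrence-optimal output;*
2. *it contains all deterrence-optimal outputs if $\delta>1$;*
3. *if $X_M^*$ is the only stationary point of $\Pi^M$ in $(0,N)$, the unique deterrence-optimal output is $X^*=X_L(R)$.*

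*Proof.* Let $X$ be high. Apply Lemma 5 with $\tau=\theta(X)/X$. The resulting $x$ is smaller than $X$, so Assumption 2 gives $\theta(x)\le\tau x<p_S$. Thus $x$ is low and $\rho(\theta(x))\le\rho(\tau x)\le\rho(\theta(X))$. Moreover,

$$\begin{aligned}\Pi^M(x)-\Pi^M(X)={}&\big[V(x)-V(X)\big]+\big[m(\theta(x))-m(\tau x)\big]\\&+(\delta-1)\big[m(\theta(x))-m(\theta(X))\big].\end{aligned}\tag{5}$$

The first two brackets are nonnegative and the third is positive. So $x$ dominates $X$, and Lemma 4 gives $X_L(R)<X_M^*$ and part 1. If $\delta>1$, then (5) is positive and no high output is deterrence-optimal. This gives part 2.

In part 3, $\Pi^M$ increases strictly on $[0,X_M^*]$, so $X_L(R)$ is the unique best low output that deters entry. It remains to exclude a high deterrence-optimal $X$ when $\delta=1$. For such an $X$, the first two brackets in (5) vanish. Hence $x=q(\theta(X))$, $r'(X)=\tau x$ and $\theta(x)=\tau x$. If $x>0$, Assumption 2 forces $\theta(Y)=\tau Y$ on $[x,X]$, so $\theta'(X)=\tau$. Whether or not $x>0$, we obtain

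$$\Pi^{M\prime}(X)=r'(X)-\theta'(X)x=0.$$

So $X$ is a second stationary point, a contradiction. ∎

In Mazzoleni and Virk (2025), $\kappa\equiv1/2$ and $X_M^*$ is the only stationary point. Their Theorem 2 is therefore a special case of part 3.

No condition on $\kappa$ is needed when the future is important enough. A high output yields less than $\Pi_S+\delta m(p_S)$, so it is dominated by $0$ if $\delta\ge\Pi_S/(\Pi_S-m(p_S))$. If $D$ is log-concave, then $D(p)\le X_S^*e^{1-p/p_S}$, which gives $m(p_S)\le\Pi_S/e$. By Lemma 4, deterrence is then conserving whenever $\delta\ge e/(e-1)\approx1.58$.

### 2.6. Limits to Conservation

We now ask how far the hypotheses on $\kappa$ and $\delta$ in Theorem 2 can be relaxed. Call deterrence *dissipating* if, for a nondegenerate interval of entry costs, every equilibrium deters entry with an output above all maximizers of $\Pi^M$. Dissipating deterrence is not conserving.

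**Lemma 6.** *Let resistance be linear, with $0<\phi<\theta$ and $\theta X_S^*<\bar p$. If $X_M^*$ is high, deterrence is dissipating.*

*Proof.* Let $\bar X\le X_S^*$ be the largest maximizer of $\Pi^M$. Let $K$ be the larger of $\Pi_S$ and the maximum of $\Pi^M$ over low outputs. All maximizers of $\Pi^M$ are high and $\Pi^M(X_S^*)>\Pi_S$, so $\Pi^M(\bar X)>K$. Choose $X'>\bar X$ with $\theta X'<\bar p$ and $\Pi^M(X')>K$.

By Lemma 3(b), the interval $\pi_E^*(X')\le R<\pi_E^*(\bar X)$ is nondegenerate. For these $R$, the output $X'$ deters entry and no high output up to $\bar X$ does. So $X'$ is strictly better than accommodation and than every deterring output up to $\bar X$. ∎

We also need a comparison with linear fractional functions, a device from the stability theory of one-dimensional maps (see Singer, 1978; Cull, 2007).

**Lemma 7.** *Let $F'<0$ on an open interval, with $(-F')^{-1/2}$ concave. For each $z$ in the interval there is a number $\lambda$ such that, whenever $z+h$ is in the interval,*

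$$1+\lambda h>0\quad\text{and}\quad|F'(z)|\,|h|\le(1+\lambda h)\,|F(z+h)-F(z)|.$$

*Proof.* A supporting line at $z$ gives $0<|F'(z+h)|^{-1/2}\le|F'(z)|^{-1/2}(1+\lambda h)$. Now integrate the inequality $|F'(z+h)|\ge|F'(z)|(1+\lambda h)^{-2}$. ∎

The next theorem assumes that $(-r'')^{-1/2}$ is concave. This depends only on $B$. It holds for constant curvature $\sigma\in[0,2)$, where the function is proportional to $X^{\sigma/2}$, and for logit demand, where it is proportional to $\sqrt X(1-X)$. Call $\alpha\in\mathbb R$ *admissible* if Assumption 1 holds.

**Theorem 3.** *Let $\delta=1$, and fix $c$ and $B$ with $(-r'')^{-1/2}$ concave. The following are equivalent:*

1. *$\kappa$ is nonincreasing for every admissible $\alpha$;*
2. *deterrence is conserving for every admissible $\alpha$ and all resistance functions satisfying Assumption 2.*

*Moreover, if $\kappa'(p_S)>0$ for a given admissible $\alpha$, there is a linear resistance rate $\theta$ such that $\theta X_S^*<\bar p$, the output $X_M^*$ is the only stationary point of $\Pi^M$ in $(0,N)$, and deterrence is dissipating for every $\phi\in(0,\theta)$.*

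*Proof.* Theorem 2 shows that statement 1 implies statement 2. We next prove the final claim.

Since $uq(u)=\kappa(u)\rho(u)$ and $\rho'(p_S)=0$, the function $uq(u)$ has a positive derivative at $p_S$. Choose $u\in(p_S,\bar p)$ at which the derivative is still positive. Set $z=q(u)$ and $\theta=u/z$. The derivative equals $z+u/r''(z)$, so

$$\theta<|r''(z)|.\tag{6}$$

The output $z$ is high, and it is a stationary point of $\Pi^M$.

Suppose that $X\ne z$ is another stationary point. Then $X$ and $q(\theta X)$ lie on opposite sides of $z$. Write them, in some order, as $z+h$ and $z-s$ with $h,s>0$. The first-order conditions for the two periods give

$$u-r'(z+h)=\theta s,\qquad r'(z-s)-u\le\theta h,$$

where $r'(0)$ stands for $\bar p$. Apply Lemma 7 to $F=r'$, passing to the limit if $s=z$. We obtain

$$|r''(z)|\,h\le\theta s(1+\lambda h),\qquad|r''(z)|\,s\le\theta h(1-\lambda s).$$

Adding these gives $|r''(z)|\le\theta$, contrary to (6). So $z$ is the only stationary point.

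It follows that $\theta X_S^*<\bar p$, since otherwise $X_S^*>z$ would be stationary. Then $\Pi^M(X_S^*)>\Pi_S=\Pi^M(0)$, so the maximizer of $\Pi^M$ is interior and equals $z$. Lemma 6 now proves the claim.

Finally, suppose that statement 1 fails. Then $\kappa'(u_0)>0$ for some admissible $\alpha$ and some $u_0\in(0,\bar p)$. Replace $\alpha$ by $\alpha-d$, where $d=r'(D(u_0))$. This value is admissible, with static monopoly output $D(u_0)$ and static margin $u_0-d$. Near that margin the new coverage ratio is $u\mapsto\kappa(u+d)$, which has a positive derivative. The final claim shows that statement 2 fails. ∎

For an example, take $\alpha>c$, $\varepsilon>0$ and

$$B(X)=\frac{\beta}{\varepsilon}\log(1+\varepsilon X).$$

Here $\sigma=\varepsilon X/(1+\varepsilon X)$, so $\kappa'>0$ by Lemma 1. The function $(-r'')^{-1/2}$ is proportional to $(2+\varepsilon X)^{1/2}-(2+\varepsilon X)^{-1/2}$, which is concave. Hence, for every $\varepsilon>0$, deterrence is dissipating at $\delta=1$ and some resistance rate. Yet demand is log-concave, and $B(X)\to\beta X$ as $\varepsilon\to0$.

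We turn to the weight on the future. Let resistance be linear, with $\theta X_S^*<\bar p$. This says that the incumbent drug remains viable after the static monopoly output. For linear demand it is the restriction $\theta<2\beta$.

Put $\hat X=p_S/\theta$. For high $X$, let $\ell(X)\in[0,\hat X)$ solve $\rho(\theta\ell(X))=\rho(\theta X)$. Define

$$\delta^*=\max\Big\{0,\ \sup_{X\text{ high}}\ \min_{0\le x\le\ell(X)}\frac{r(X)-r(x)}{m(\theta x)-m(\theta X)}\Big\},$$

with $\delta^*=0$ if there are no high outputs. Taking $x=0$ shows that $\delta^*$ is finite.

**Theorem 4.** *Let resistance be linear, with $\theta X_S^*<\bar p$.*

*(a) Deterrence is conserving for every $\phi$ allowed by Assumption 2 if and only if $\delta\ge\delta^*$.*

*(b) If demand has constant curvature $\sigma\in[0,2)$, then*

$$\delta^*=\begin{cases}\max\Big\{0,\ \dfrac{r'(\hat X)}{\theta\,q(p_S)}\Big\},&\text{if }\hat X\ge q(p_S),\\[2mm]1,&\text{if }\hat X<q(p_S).\end{cases}\tag{7}$$

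*For such demand and $\delta<\delta^*$, deterrence is dissipating for every $\phi\in(0,\theta)$. In particular, for linear demand,*

$$\delta^*=\max\Big\{0,\ \frac{4\beta(\theta-\beta)}{\theta^2}\Big\}.$$

*Proof.* (a) By construction, $\delta\ge\delta^*$ exactly when every high output is dominated. Sufficiency follows from Lemma 4.

For necessity, let $X$ be high and undominated. By Lemma 6 we may assume that $X_M^*$ is low. We may also assume that $\theta X<\bar p$. Indeed, if $\theta X\ge\bar p$, then $\Pi^M(\bar p/\theta)\ge\Pi^M(X)>\Pi^M(0)$. Since $\ell(Y)\to0$ as $Y\uparrow\bar p/\theta$, outputs slightly below $\bar p/\theta$ are then undominated too.

Because $r'(D(\theta X))<\theta X$, we can choose $\phi\in(0,\theta)$ with $\phi X\ge r'(D(\theta X))$. In terms of quantities, (1) maximizes $r(y)-\phi Xy$ subject to $y\ge D(\theta X)$. By concavity the constraint binds, so $\pi_E^*(X)=(1-\phi/\theta)\rho(\theta X)$.

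Set $R=\pi_E^*(X)$. By Lemma 3(b), the low outputs that deter entry are exactly those in $[0,\ell(X)]$, and all of them are strictly worse than $X$. Thus $X_M^*\notin\mathbb X_D(R)$, and no output below $X_M^*$ is deterrence-optimal.

(b) Denote the right side of (7) by $\delta_0$. By part (a), it suffices to prove conservation for $\delta\ge\delta_0$ and dissipation for $\delta<\delta_0$.

Choose units so that $X_S^*=p_S=1$, and put $\eta=1-\sigma$. Then $N=\infty$, $P'(X)=-X^{-\sigma}$ and

$$r'(X)=P(X)-X^\eta=(1+\eta)(P(X)-1).$$

For all $t,X>0$,

$$r'(tX)=r'(X)+X^\eta r'(t)=r'(X)P(t)+\big(1-r'(X)\big)r'(t).\tag{8}$$

The first equality holds at $t=1$, and its two sides have the same derivative in $t$. The second follows from the preceding display. Let $k=q(1)$. Then (8) gives $r'(tk)=P(t)$, so $q=kD$.

*Step 1: Comparing $P$ and $D$.* We claim that

$$P\ge D\ \text{ on }(0,1],\qquad P\le D\ \text{ on }[1,\infty).\tag{9}$$

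The function $(-P')^{-1/2}=X^{\sigma/2}$ is concave. Lemma 7 at $z=1$ gives

$$|y-1|\le(1+\lambda(y-1))\,|P(y)-1|\quad\text{for all }y>0.$$

Take $y=D(t)$ with $0<t<\bar p$. Since $y-1$ and $t-1$ have opposite signs, this inequality rearranges to $(1+\lambda(t-1))|D(t)-1|\le|t-1|$. Combining it with the case $y=t$ gives $|D(t)-1|\le|P(t)-1|$. This proves (9) for $t<\bar p$. For $t\ge\bar p$, continuity gives $P(t)\le P(\bar p)\le0=D(t)$.

*Step 2: Conservation for $\delta\ge\delta_0$.* If $\hat X<k$, then $\delta\ge1$ and Theorem 2 applies. So let $\hat X\ge k$. Write a high output as $b\hat X$ with $b>1$, and let $a\in[0,1)$ satisfy $\rho(a)=\rho(b)$. By (9),

$$r(b)\le\rho(b)=\rho(a)\le r(a).\tag{10}$$

Now use Lemma 5 with $\tau=1/k$ at the output $bk$. It yields $x\le ak$ with $V(x)\ge V(bk)$. Since $V'(tk)=P(t)-D(t)\ge0$ for $0<t\le1$, we have $V(ak)\ge V(bk)$. Equivalently,

$$k\int_a^bP(t)\,dt=r(bk)-r(ak)\le m(a)-m(b).\tag{11}$$

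Let $w=r'(\hat X)\le1$, and integrate (8) over $t\in[a,b]$ at $X=\hat X$. If $w\le0$, the first form in (8) and inequality (10) give $r(b\hat X)\le r(a\hat X)$. If $0<w\le1$, the second form, with (10) and (11), gives

$$r(b\hat X)-r(a\hat X)\le\frac{\hat Xw}{k}\,[m(a)-m(b)]=\delta_0\,[m(a)-m(b)].$$

In both cases $a\hat X$ dominates $b\hat X$, and Lemma 4 applies.

*Step 3: Dissipation for $0<\delta<\delta_0$.* Let $H(X)=Xr'(X)$. Then $H'=(1+\eta)(r'-1)\le0$ on $[k,\infty)$. If $\hat X\ge k$, it follows that $\delta_0k=H(\hat X)\le H(k)=k$. So $\delta<1$ in both cases of (7).

Suppose that $X=X_M^*$ is low, and put $y=q(\theta X)\in[k,1]$. Reversing the order of sales gives

$$\Pi^M(y)\ge\Pi^M(X)+(1-\delta)\,[r(y)-r(X)].$$

Since $r$ increases strictly on $[0,1]$, optimality of $X$ requires $X\ge y$. Hence $k\le X\le\hat X$, and

$$X\,\Pi^{M\prime}(X)=H(X)-\delta k\rho(\theta X)\ge H(\hat X)-\delta k=(\delta_0-\delta)k>0.$$

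This contradicts optimality. So $X_M^*$ is high, and Lemma 6 applies.

For linear demand in the original units, $p_S=(\alpha-c)/2$, $q(p_S)=(\alpha-c)/4\beta<\hat X$ and $r'(\hat X)=(\alpha-c)(1-\beta/\theta)$. Substituting in (7) gives the last formula. ∎

With linear demand, conservation therefore survives any amount of discounting if $\theta\le\beta$. On the other hand, $\delta^*\to1$ as $\theta\to2\beta$, so no bound smaller than $1$ can replace the bound on $\delta$ in Theorem 2.

### 2.7. Equilibrium Characterization

Let $\underline X$ be the smallest output with $\Pi^M(\underline X)\ge\Pi_S$. Put $\underline R=\pi_E^*(\underline X)$ and $\overline R=\pi_E^*(X_M^*)$.

**Proposition 1.** *Assume the hypotheses of Theorem 2, or those of Theorem 4 with $\delta>\delta^*$. Assume also that $X_M^*$ is the only stationary point of $\Pi^M$ in $(0,N)$. In every subgame perfect equilibrium, entry is:*

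1. *blockaded, with $X^*=X_M^*$, if $R\ge\overline R$;*
2. *deterred, with $X^*=X_L(R)<X_M^*$, if $\underline R<R<\overline R$;*
3. *accommodated, with $X^*=X_S^*$, if $R<\underline R$.*

*Moreover, $\underline R=0$ if and only if $\delta\ge1$.*

*Proof.* By Lemma 4, $X_M^*$ is low. If $\theta(X_S^*)\ge\bar p$, then $X_S^*$ would be a high stationary point, which is excluded. Hence $\Pi^M(X_M^*)\ge\Pi^M(X_S^*)>\Pi_S$. This gives case 1, and also $\underline X<X_M^*$.

Let $R<\overline R$. The function $\Pi^M$ increases strictly on $[0,X_M^*]$, and $X_L(R)$ is the unique deterrence-optimal output. This follows from Theorem 2 or, when $\delta>\delta^*$, from the fact that every high output is dominated with a strict gain in profit.

If $R>\underline R$, then $X_L(R)>\underline X$, so $\Pi_D^*(R)>\Pi_S$. If $R<\underline R$, then $X_L(R)<\underline X$, so $\Pi_D^*(R)<\Pi_S$. In the latter case $X_S^*$ cannot deter entry, and it is the incumbent's best choice. The last claim follows from $\Pi^M(0)=\delta\Pi_S$, since $\pi_E^*$ is positive at positive low outputs. ∎

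A numerical example shows what happens below the critical weight. Take linear demand and resistance with $\alpha=10$, $c=2$, $\beta=2$, $\theta=3$ and $\phi=2$, so that $\delta^*=8/9$. Let $\delta=2/3$ and $R=5/2$. Then $X_M^*=8/5$, and entry occurs exactly for $1<X<5/3$.

| Strategy | First-period output | Incumbent's profit |
|---|---|---|
| Accommodation | between $1$ and $5/3$ | less than $8$ |
| Deterrence by conservation | $1$ | $97/12\approx8.08$ |
| Deterrence by dissipation | $5/3$ | $307/36\approx8.53$ |

The incumbent produces more than an unthreatened monopolist, and the rival drug never reaches the market.

## 3. Conclusions

The conservation result of Mazzoleni and Virk (2025) holds well beyond their linear model. If the future counts at least as much as the present, it extends to all demand curves satisfying Assumption 1 with a nonincreasing coverage ratio, and to the nonlinear resistance and cross-sensitivity allowed by Assumption 2.

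Price competition alone does not guarantee conservation, however. The dissipating deterrence that Mazzoleni (2025) finds under Cournot competition can also arise under Bertrand competition, when coverage rises with cost or when the future counts too little. The threat of entry then brings more resistance and no new drug. In the model, a policy that raises the weight of the later period sufficiently restores conservation. It does not thereby bring the rival drug to market, and we make no welfare claim.

Our results concern two periods and a known entry cost. The necessity of the demand condition is proved only when $(-r'')^{-1/2}$ is concave, and the closed form for the critical weight requires linear resistance and constant curvature in $[0,2)$. Repeated entry opportunities and uncertainty about development costs remain to be studied.
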